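# Weak convergence of multivariate empirical processes with general weights, for doubling distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The weights under which the uniform empirical process on the line converges weakly were determined by CHIBISOV [5] and O'REILLY [13]. EINMAHL, RUYMGAART and WELLNER [9] solved this problem for the uniform law on the unit cube; see also EINMAHL [8]. Their weights $q(|R|)\tilde q(1-|R|)$, with $q,\tilde q$ continuous and non-decreasing, depend on a rectangle $R$ only through its volume $|R|$. For quadrants in dimension $d\ge2$ the condition on $q$ is $q^2(\sigma)/(\sigma(\log 1/\sigma)^{d-1})\to\infty$ as $\sigma\downarrow0$. For rectangles, those of volume below $\gamma\log n/n$ being removed, it is $q^2(\sigma)/(\sigma\log1/\sigma)\to\infty$. In both cases $\tilde q$ has to pass the Chibisov–O'Reilly integral test.

Later work has mainly enlarged the index class. ALEXANDER [2], [3] treats Vapnik–Červonenkis classes of sets and finds how fast the cut-off may decrease. GINÉ and KOLTCHINSKII [10] treat classes of functions. In these papers the weight and the cut-off remain functions of one number, the size of the index. For other weights three results should be mentioned. If the weight does not vary with $n$, the central limit theorem of ALEXANDER [1] reduces the question to a condition on the envelope and to the regularity of the Gaussian limit. BEDNORZ and MARTYNEK [4] describe the expected supremum of a general empirical process up to a constant factor, in terms of an optimal decomposition of the index class. DEDECKER, KROLL, MERLEVÈDE and WENDLER [6] give sufficient conditions for completely monotone weights on quadrants and mixing data.

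Here we keep the rectangles and let the weight be general. It may depend on the position and shape of the rectangle and on $n$. It may be infinite, so that subclasses and cut-offs are included, and it need not be monotone, continuous or measurable. We assume that the underlying law has the doubling property (1.1), and that the weights converge away from the degenerate rectangles, as in (1.4). Under these assumptions Theorem 3.1 gives explicit necessary and sufficient conditions for weak convergence. It rests on Theorem 1.1, which bounds the tail of the weighted supremum from above and below by the same series, with a loss of only $1\pm\varepsilon$ in the level, for all weights exceeding a large multiple of $n^{-1/2}$. To our knowledge both theorems are new even for the uniform law.

We turn to the notation. Let $X_1,\dots,X_n$ be independent with law $F$ on $I=(0,1]^d$, $d\in\mathbf N$. A rectangle is a non-empty set $\prod_j(s_j,t_j]\subset I$, and $\mathscr R$ is the class of rectangles other than $I$. Throughout the paper we assume that, for some $\kappa\in(0,1/2]$,
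$$F(R')\ge\kappa F(R)\tag{1.1}$$
whenever $R'$ is either of the two halves obtained by bisecting one side of a rectangle $R$. This holds for the uniform law and for products of beta laws. It also holds for densities bounded away from $0$ and $\infty$, a case raised in [9]. Put
$$U_n\{B\}=n^{-1/2}\sum_{i=1}^n\big(1_B(X_i)-F(B)\big),\tag{1.2}$$
and let $U$ be the centred Gaussian process with the same covariance, with $U\{R\}$ continuous in the vertices of $R$. Versions of the $U_n$ and $U$ on one probability space form a *joint construction*. It is a *Skorokhod construction* if $\sup_R|U_n\{R\}-U\{R\}|\to_p0$; such constructions exist (see [14]). For non-measurable events, $P$ means outer probability in upper bounds and convergence statements, and inner probability in lower bounds. The supremum of an empty family of non-negative numbers is $0$.

Small and large rectangles are handled together by setting
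$$R^*=\begin{cases}R,&F(R)\le1/2,\\ I\setminus R,&F(R)>1/2,\end{cases}\qquad v(R)=F(R^*)\in(0,1/2].\tag{1.3}$$
A *weight* is any function $w:\mathscr R\to(0,\infty]$, with $1/\infty=0$. Consider weights $w_n,w$ such that
$$\sup_{v\ge\delta}1/w<\infty\quad\text{and}\quad\sup_{v\ge\delta}|1/w_n-1/w|\to0\qquad\text{for every }\delta>0.\tag{1.4}$$
As in [9], weak convergence is understood in the form
$$\Delta_n=\sup_{R\in\mathscr R}\left|\frac{U_n\{R\}}{w_n(R)}-\frac{U\{R\}}{w(R)}\right|\to_p0.\tag{1.5}$$
Statements (2.38) and (3.33) of [9] are special cases of (1.5).

The conditions involve a partition $\mathscr P$ of $\mathscr R$ into *cells*. An interval $(s,t]$ has type $(k,i)$, with integers $k,i\ge0$, if $2^{-k-1}<t-s\le2^{-k}$ and $i2^{-k}\le s<(i+1)2^{-k}$. Two rectangles of mass at most $1/2$ belong to the same cell (of the first kind) if their corresponding sides have equal types. The rectangles of mass greater than $1/2$ are divided into the cells (of the second kind) $\{2^{-k-1}<v\le2^{-k}\}$, $k\ge1$. For $f:\mathscr R\to[0,1]$ and $\mathscr C\subset\mathscr R$ write
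$$S[f;\mathscr C]=\sum_{Q\in\mathscr P}\ \sup_{R\in Q\cap\mathscr C}f(R),\qquad S[f]=S[f;\mathscr R].\tag{1.6}$$
Finally let $m_n=n^{1/2}w_n$, $\mu_n=nv$ and
$$H(m,\mu)=m\log(1+m/\mu),\qquad E_n(M)=\bigcup\{R^*:m_n(R)\le M\}.\tag{1.7}$$
We shall prove that, under (1.1) and (1.4), the convergence (1.5) holds for a Skorokhod construction exactly when the following three conditions are met:
$$nF(E_n(M))\to0\quad\text{for every }M>0;\tag{1.8}$$
$$\sup\{\mu_n(R)/m_n(R):m_n(R)\le1\}\to0;\tag{1.9}$$
for every $\lambda>0$ there is an $M<\infty$ such that
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}S\big[e^{-\lambda H(m_n,\mu_n)};\ v\le\delta,\ m_n>M\big]=0.\tag{1.10}$$
The first condition controls single observations and the second controls the centring on sets without observations. The third covers clusters of observations and Gaussian fluctuations.

We end this section with the main tool. For $0<\mu\le n/2$ let
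$$J_n(m,\mu)=(\mu+m)\log\Big(1+\frac m\mu\Big)+(n-\mu-m)\log\Big(1-\frac m{n-\mu}\Big),\qquad0\le m\le n-\mu,$$
with $0\log0=0$, and let $J_n(m,\mu)=\infty$ for $m>n-\mu$. This is the Chernoff exponent of the binomial law. For a weight $w$ put
$$T_n(w)=S\big[\exp(-J_n(n^{1/2}w,nv))\big].$$

**Theorem 1.1** (basic inequality). *Assume* (1.1) *and let $0<\varepsilon<1$. There are constants $K,C$, depending only on $\varepsilon,d,\kappa$, such that for every $n$ and every weight $w\ge Kn^{-1/2}$*
$$P\Big(\sup_{R}|U_n\{R\}|/w(R)>1+\varepsilon\Big)\le C\,T_n(w),\tag{1.11}$$
$$P\Big(\sup_RU_n\{R^*\}/w(R)\ge1-\varepsilon\Big)\ge(1-\varepsilon)\frac{T_n(w)}{T_n(w)+C}.\tag{1.12}$$
*The last fraction is $1$ if $T_n(w)=\infty$.*

Since $|U_n\{R^*\}|=|U_n\{R\}|$, the lower bound also applies to the supremum in (1.11). Theorem 1.1 is proved in Section 2 and the characterization in Section 3. Section 4 works out special cases for the uniform law.

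## 2. Proof of the basic inequality

The upper bound refines the dyadic method of [13] and [9]; a further subdivision of the dyadic pieces is also used in [10]. The lower bound uses a truncated second moment of likelihood ratios, a device from minimax testing (INGSTER and SUSLINA [11]; compare DÜMBGEN and SPOKOINY [7]). We first collect what is needed about the cells.

Put $\alpha=\log_2(1/(1-\kappa))\le1$ and $\beta=\log_2(1/\kappa)$. If $R'\subset R$ are rectangles whose side lengths have ratios $r_1,\dots,r_d\le1$, then
$$\prod_j(r_j/4)^\beta\le F(R')/F(R)\le4\min_jr_j^\alpha.\tag{2.1}$$
Indeed, $k$ successive bisections of one side leave a fraction of the mass between $\kappa^k$ and $(1-\kappa)^k$. A subinterval of relative length $r$ contains a dyadic subinterval of relative length at least $r/4$, and is covered by two of relative length at most $2r$. This gives (2.1). In particular the marginal distribution functions $F_j$ are continuous.

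Any union $E$ of rectangles is measurable for the completion of $F$, so that (1.8) is meaningful. To see this, let $O$ be the union of their interiors. By (2.1), $O$ has positive lower $F$-density along small cubes at each point of $E$. By the differentiation theorem, $E\setminus O$ is a null set.

Write $v_Q=\inf_Qv$ and
$$\rho(R,R')=F(R^*\cap R'^*)\big/\big(v(R)v(R')\big)^{1/2}\in[0,1].$$

**Lemma 2.1.** *There is a constant $A=A(d,\kappa)\ge1$ such that the following hold for all $\eta\in(0,1]$.*

(a) *On each cell $Q$ we have $v\le Av_Q$.*

(b) *Each cell $Q$ can be split into at most $A\eta^{-A}$ parts, each having a Borel set $G$ with $F(G)\le\eta v_Q$ that contains the symmetric difference of any two members of the part.*

(c) *For each $R\in\mathscr R$, at most $A\eta^{-A}$ cells contain an $R'$ with $\rho(R,R')\ge\eta$.*

(d) *There are finitely many Borel sets of mass at most $\eta$ such that, for all but finitely many cells $Q$, the set $\bigcup_{R\in Q}R^*$ lies in one of them.*

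**Proof.** (a) For cells of the second kind this is clear. All members $R$ of the cell with types $(k_j,i_j)$ lie in
$$V=I\cap\prod_j\big(i_j2^{-k_j},(i_j+2)2^{-k_j}\big],$$
and (2.1) gives $F(V)\le16^{\beta d}F(R)$.

(b) For a cell of the first kind, divide each side of $V$ into $N$ equal intervals. Sort the rectangles according to the intervals in which their $2d$ endpoints fall. This produces at most $N^{2d}$ parts. For $G$ take the union of the $2d$ corresponding slabs of $V$; by (2.1), $F(G)\le8dN^{-\alpha}F(V)$.

In the $k$-th cell of the second kind the numbers $F_j(s_j)$ and $1-F_j(t_j)$ lie in $[0,2^{-k}]$. Divide this interval into $N$ equal pieces and sort in the same way. Then $G$ is a union of $2d$ slabs of $I$, each of mass $2^{-k}/N$. In both cases an $N$ of order $\eta^{-1/\alpha}$ suffices.

(c) If $\rho(R,R')\ge\eta$, then $\eta^2\le v(R')/v(R)\le\eta^{-2}$. This leaves at most $4\log_2(1/\eta)+2$ cells of the second kind.

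Now let $F(R')\le1/2$. The set $R^*$ is a union of at most $2d$ rectangles. One of them, say $V$, satisfies $F(V\cap R')\ge(\eta/2d)(F(V)F(R'))^{1/2}$, and hence
$$F(V\cap R')\ge(\eta/2d)^2\max\{F(V),F(R')\}.$$
By (2.1), each side of $V\cap R'$ is at least $r=(\eta/4d)^{2/\alpha}$ times as long as the corresponding sides of $V$ and of $R'$. Thus, if the $j$-th side of $V$ has length $\ell$, the $j$-th side of $R'$ meets it and has length in $[r\ell,\ell/r]$. For its type there are at most $2\log_2(1/r)+2$ values of $k$, and for each of these at most $1/r+3$ values of $i$. Multiply over $j$ and sum over the choices of $V$.

(d) Fix $k\ge1$. With finitely many exceptions, a cell of the first kind has $k_j\ge k$ for some $j$. Its members then lie in a single slab $\{x\in I:i2^{-k}<x_j\le(i+2)2^{-k}\}$, of mass at most $4\cdot2^{(1-k)\alpha}$. For all but finitely many cells of the second kind, the sets $R^*$ lie in
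$$\{x:\min(F_j(x_j),1-F_j(x_j))\le2^{-k}\text{ for some }j\},$$
of mass at most $2d\,2^{-k}$. Take $k$ large. ∎

Next we record some properties of the exponents. The function $H$ increases in $m$ and decreases in $\mu$. By concavity of the logarithm, for $0<\theta\le1$,
$$\theta^2H(m,\mu)\le H(\theta m,\mu)\le\theta H(m,\mu)\le H(m,\mu/\theta).\tag{2.2}$$
With $\chi=m^2/\mu$ we have $H=m\log(1+\chi/m)$, which increases in $m$ for fixed $\chi$. Hence
$$M\log(1+\chi/M)\le H(m,\mu)\le\chi\qquad\text{for }m\ge M>0.\tag{2.3}$$
The function $J_n$ is convex and increasing in $m$ and vanishes at $0$. Moreover
$$H(m,\mu)/2\le J_n(m,\mu)\le3H(m,\mu),\tag{2.4}$$
where the second inequality requires $m\le n-\mu$. For the proof, write $J_n=\mu h(m/\mu)+(n-\mu)h(-m/(n-\mu))$ with $h(u)=\int_0^u\log(1+s)\,ds$. The first term lies between $H/2$ and $H$. The second lies between $0$ and $m^2/(n-\mu)\le2m^2/(m+\mu)\le2H$.

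Put $D(B)=n^{1/2}U_n\{B\}$. If $0<p=F(B)\le1/2$, Chernoff's inequality gives
$$P(|D(B)|\ge m)\le2\exp(-J_n(m,np)).\tag{2.5}$$
Here the exponent for the lower tail is at least that for the upper tail. This is because the binomial rate function has second derivative $1/(y(1-y))$, which is no smaller at $p-s$ than at $p+s$.

**Inequality 2.1.** *There are $c_0\in(0,1]$ and $C_0$, depending only on $d$, such that for every Borel set $G$ with $nF(G)\le\mu\le n/2$ and every $y>0$*
$$P\Big(\sup_R|D(R\cap G)|\ge y\Big)\le C_0\exp(-c_0H(y,\mu)).\tag{2.6}$$

**Proof.** We may assume $nF(G)=\mu>0$. Let $\nu$ be the number of observations in $G$. By (2.2), (2.4) and (2.5),
$$P(|\nu-\mu|\ge y/2)\le2e^{-H(y,\mu)/8}.$$
Suppose $|\nu-\mu|<y/2$. If $y\ge2\mu$, then $|D(R\cap G)|\le\max(\nu,\mu)<y$ for all $R$.

If $y<2\mu$, then $\nu<2\mu$. The event in (2.6) then forces the number of observations in some $R\cap G$ to differ from $\nu F(R\mid G)$ by more than $y/2$. Given $\nu$, the observations in $G$ are a sample from $F(\cdot\mid G)$. KIEFER and WOLFOWITZ [12] proved that the empirical distribution function of a sample of size $\nu$ from any law on $\mathbf R^d$ deviates somewhere from the true one by more than $r\nu^{-1/2}$ with probability at most $C_1e^{-c_1r^2}$, where $c_1,C_1$ depend only on $d$. The indicator of a rectangle is a signed sum of $2^d$ indicators of quadrants. So the conditional probability of our event is at most $C_1\exp(-c_2y^2/\mu)$ with $c_2=c_2(d)>0$. Finally $y^2/\mu\ge H(y,\mu)$. ∎

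**Proof of (1.11).** Write $m=n^{1/2}w$ and $\mu=nv$. Since $|D(R)|\le n-\mu(R)$, rectangles with $m>n-\mu$ contribute to neither side, and we discard them. Fix a cell $Q$ that is still non-empty. Let $m_Q,\mu_Q,J_Q$ be the infima of $m$, $\mu$ and $J_n(m,\mu)$ over what remains of it. Put $u=m_Q/\mu_Q$ and $H_Q=m_Q\log(1+u)$. By Lemma 2.1(a), (2.2) and (2.4),
$$H_Q/(2A)\le J_Q\le3H_Q.\tag{2.7}$$
Apply Lemma 2.1(b) with
$$\eta=\frac{\varepsilon}{9\Lambda(1+u)^\Lambda},\qquad\Lambda=\frac{54}{c_0\varepsilon}.$$
If $K\ge6A^2\Lambda/\varepsilon$, then by (2.7) and $m_Q\ge K$ the number of parts is at most
$$A(9\Lambda/\varepsilon)^A\exp(A\Lambda H_Q/m_Q)\le A(9\Lambda/\varepsilon)^Ae^{\varepsilon J_Q/3}.\tag{2.8}$$

Consider one part, with its set $G$. Choose $R_0$ in it such that $m(R_0)$ is at most $1+\varepsilon/3$ times the infimum of $m$ over the part. For $R$ in the part,
$$D(R)-D(R_0)=D(R\cap G)-D(R_0\cap G).$$
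Also $1+\varepsilon-(1+\varepsilon/3)^2\ge2\varepsilon/9$. Hence, if $|D(R)|>(1+\varepsilon)m(R)$ for some $R$ in the part, then
$$|D(R_0)|\ge(1+\varepsilon/3)m(R_0)\qquad\text{or}\qquad\sup_{R}|D(R\cap G)|\ge\varepsilon m_Q/9.$$
By (2.5) and convexity, the first event has probability at most $2e^{-(1+\varepsilon/3)J_Q}$. For the second, note that $nF(G)\le\eta\mu_Q$ and
$$1+\varepsilon u/(9\eta)=1+\Lambda u(1+u)^\Lambda\ge(1+u)^\Lambda.$$
So (2.6) and (2.7) bound its probability by $C_0\exp(-c_0\varepsilon\Lambda H_Q/9)\le C_0e^{-2J_Q}$.

In view of (2.8), the cell contributes at most $Ce^{-J_Q}$. Summation over the cells gives (1.11). ∎

**Proof of (1.12).** Take finitely many rectangles $R_i$ from distinct cells. Put $p_i=v(R_i)$, $\mu_i=np_i$, $m_i=n^{1/2}w(R_i)$ and $J_i=J_n(m_i,\mu_i)$, and suppose that $m_i\le n-\mu_i$. The number $T_n(w)$ is the supremum of $\Sigma=\sum_ie^{-J_i}$ over such families. It is therefore enough to prove
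$$P\big(D(R_i^*)\ge(1-\varepsilon)m_i\text{ for some }i\big)\ge(1-\varepsilon)\Sigma/(\Sigma+C).\tag{2.9}$$
Let $K\ge\max\{128/\varepsilon^3,\,8(A+1)/\varepsilon\}$.

We may assume that $\chi_i=m_i^2/\mu_i\ge K$ for all $i$. Otherwise raise $m_i$ to $(K\mu_i)^{1/2}$. This is at most $n-\mu_i$, because both $K$ and $\mu_i$ are. The event in (2.9) shrinks, and the new $J_i$ is at most $3K$ by (2.3) and (2.4). So $\Sigma$ loses at most a factor $e^{3K}$, which can be absorbed in $C$.

Put $y_i=(1-\varepsilon/2)m_i/n$ and
$$L_i=\prod_{k=1}^n\Big(1+y_i\frac{1_{R_i^*}(X_k)-p_i}{p_i(1-p_i)}\Big),\qquad\Omega_i=\{|D(R_i^*)-ny_i|\le\varepsilon m_i/4\},$$
$$Z=\sum_ie^{-J_i}L_i1_{\Omega_i}.$$
The event $\{Z>0\}$ is contained in the event in (2.9). Under the probability $L_i\,dP$ the number of observations in $R_i^*$ is binomial with parameters $n$ and $p_i+y_i$. Chebyshev's inequality yields
$$E(L_i1_{\Omega_i})\ge1-\frac{16(\mu_i+m_i)}{\varepsilon^2m_i^2}\ge1-\frac{32}{\varepsilon^2K},\qquad\text{so}\qquad EZ\ge(1-\varepsilon/4)\Sigma.\tag{2.10}$$

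On $\Omega_i$ we have $0\le D(R_i^*)\le(1-\varepsilon/4)m_i$. The likelihood ratio $L_i$ is at most its maximum over the binomial parameter, which is $\exp J_n(D(R_i^*),\mu_i)$. By convexity,
$$e^{-J_i}L_i1_{\Omega_i}\le e^{-\varepsilon J_i/4}\le(1+\chi_i/K)^{-\varepsilon K/8}\le(K/\chi_i)^{A+1},\tag{2.11}$$
where the second step uses (2.3) and (2.4). With $\rho_{ij}=\rho(R_i,R_j)$ we also have
$$E(L_iL_j)=\Big(1+y_iy_j\frac{F(R_i^*\cap R_j^*)-p_ip_j}{p_i(1-p_i)p_j(1-p_j)}\Big)^n\le\exp\big(4\rho_{ij}(\chi_i\chi_j)^{1/2}\big).\tag{2.12}$$

Let $\tau=\varepsilon/16$. By (2.12), the pairs with $\rho_{ij}\max(\chi_i,\chi_j)\le\tau$ contribute at most $e^{\varepsilon/4}\Sigma^2$ to $EZ^2$. For each remaining pair, apply (2.11) to the index with the larger $\chi$, and use that the other likelihood ratio has mean $1$. These pairs contribute at most
$$2\sum_je^{-J_j}\sum_{i:\ \rho_{ij}>\tau/\chi_i}(K/\chi_i)^{A+1}.$$
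By Lemma 2.1(c), the inner sum has at most $A(2^{l+1}/\tau)^A$ terms with $2^l\le\chi_i<2^{l+1}$. It is therefore bounded by $AK^{A+1}(2/\tau)^A\sum_{l\ge0}2^{-l}$. Hence
$$EZ^2\le e^{\varepsilon/4}\Sigma^2+C\Sigma.$$
Together with (2.10) and $P(Z>0)\ge(EZ)^2/EZ^2$ this proves (2.9), since $(1-\varepsilon/4)^2e^{-\varepsilon/4}\ge1-\varepsilon$. ∎

**Corollary 2.1.** *Assume* (1.1). *For every weight $w$, inequalities* (1.11) *and* (1.12) *hold with $U_n$ replaced by $U$ and $T_n(w)$ replaced by*
$$T_\infty(w)=S\big[\exp\big(-w^2/(2v(1-v))\big)\big].$$

**Proof.** Suppose first that $w$ is finite at only finitely many rectangles. Then Theorem 1.1 applies for large $n$, and $T_n(w)\to T_\infty(w)$. The central limit theorem and the portmanteau theorem give both inequalities.

For general $w$, the lower bound follows by taking the supremum over finite families. For the upper bound, choose countably many rectangles such that the points $(R,1/w(R))$ are dense in the graph of $1/w$. As $U$ is continuous, these rectangles determine the supremum. Now pass to the limit along their finite subfamilies. ∎

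Because the levels in (1.11) and (1.12) are close, the theorem also gives the exact first-order size of the supremum.

**Corollary 2.2.** *Assume* (1.1), *let $w_n$ be any weights, and put $\lambda_n=\inf\{\lambda>0:T_n(\lambda w_n)\le1\}$. Suppose that $0<\lambda_n<\infty$, $\inf_R\lambda_nm_n\to\infty$ and $\inf_R\lambda_n^2w_n^2/v\to\infty$. Then*
$$\lambda_n^{-1}\sup_R|U_n\{R\}|/w_n(R)\to_p1.$$

**Proof.** By (2.3) and (2.4), $h_n=\inf_RJ_n(\lambda_nm_n/2,\mu_n)\to\infty$. For $1/2\le a<b$, convexity of $J_n$ gives
$$T_n(b\lambda_nw_n)\le e^{-(b/a-1)h_n}\,T_n(a\lambda_nw_n).$$
By the definition of $\lambda_n$, it follows that $T_n(b\lambda_nw_n)\to0$ for $b>1$ and $T_n(a\lambda_nw_n)\to\infty$ for $1/2\le a<1$. Apply (1.11) to $b\lambda_nw_n$ and (1.12) to $a\lambda_nw_n$. Then let $\varepsilon\downarrow0$ and $a,b\to1$. ∎

## 3. General weight functions

**Theorem 3.1.** *Let $F$ satisfy* (1.1) *and let the weights $w_n,w$ satisfy* (1.4). *The following statements are equivalent.*

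(i) *The convergence* (1.5) *holds for every Skorokhod construction.*

(ii) *The convergence* (1.5) *holds for some joint construction.*

(iii) *Conditions* (1.8), (1.9) *and* (1.10) *hold.*

**Proof.** Clearly (i) implies (ii). Both remaining implications pass through the statements
$$\lim_{\delta\downarrow0}S[e^{-\lambda w^2/v};\,v\le\delta]=0\quad\text{for all }\lambda>0,\tag{3.1}$$
$$\sup_{v(R)\le\delta}|U\{R\}|/w(R)\to_p0\quad\text{as }\delta\downarrow0,\tag{3.2}$$
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{v(R)\le\delta}|U_n\{R\}|/w_n(R)>\theta\Big)=0\quad\text{for all }\theta>0.\tag{3.3}$$
To *restrict* a weight to a class means to set it equal to $\infty$ outside that class. Corollary 2.1, applied to $\theta w$ restricted to $\{v\le\delta\}$, shows that (3.1) implies (3.2).

(iii) ⇒ (i). If $w(R)<\infty$, then $m_n(R)\to\infty$ and $H(m_n(R),\mu_n(R))\to w^2(R)/v(R)$. Considering finitely many cells at a time, we see that the sum in (3.1) is at most the lower limit in $n$ of the sums in (1.10). Hence (3.1) and (3.2) hold.

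To prove (3.3), fix $\theta\in(0,1]$ and let $K,C$ correspond to $\varepsilon=1/2$. Choose $M$ in (1.10) for $\lambda=\theta^2/2$. Increasing $M$ if necessary, we may assume $M\ge K/\theta$.

With probability at least $1-nF(E_n(M))\to1$, no observation falls in $E_n(M)$. In that case $|U_n\{R\}|/w_n(R)=\mu_n(R)/m_n(R)$ whenever $m_n(R)\le M$. This ratio tends to $0$ uniformly. Where $m_n\le1$ this is (1.9), and where $1<m_n\le M$ it follows from $\mu_n\le nF(E_n(M))$.

For the other rectangles apply (1.11) to $\theta w_n$ restricted to $\{v\le\delta,\ m_n>M\}$. By (2.2) and (2.4),
$$P\Big(\sup_{v\le\delta,\ m_n>M}|U_n\{R\}|/w_n(R)>3\theta/2\Big)\le C\,S\big[e^{-\lambda H(m_n,\mu_n)};\ v\le\delta,\ m_n>M\big].$$
This proves (3.3).

For a Skorokhod construction and fixed $\delta$, the supremum in (1.5) over $\{v\ge\delta\}$ tends to $0$ in probability, by (1.4). Together with (3.2) and (3.3) this gives (1.5).

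(ii) ⇒ (iii). We first prove (3.1). Suppose it fails for some $\lambda$. Since $v_Q>0$ for every cell, dominated convergence shows that $S[e^{-\lambda w^2/v}]=\infty$. By Lemma 2.1(d), for each $\eta\in(0,1]$ there is a set $G$ with
$$F(G)\le\eta,\qquad S[e^{-\lambda w^2/v};\,R^*\subset G]=\infty.$$
Apply Corollary 2.1, with $\varepsilon=1/2$, to $\lambda^{1/2}w$ restricted to $\{R^*\subset G\}$. With probability at least $1/2$,
$$\sup_{R^*\subset G}U\{R^*\}/w(R)\ge\lambda^{1/2}/2.$$
With probability at least $1-n\eta$ the set $G$ contains no observation, and then $U_n\{R^*\}\le0$ whenever $R^*\subset G$. Letting $\eta\downarrow0$ with $n$ fixed, we obtain $P(\Delta_n\ge\lambda^{1/2}/2)\ge1/2$ for every $n$ and every joint construction. This contradicts (ii). Thus (3.1) and (3.2) hold, and (ii) now gives (3.3).

Next fix $M$ and $\delta$. By (1.4), $\{m_n\le M\}\subset\{v\le\delta\}$ for large $n$. We distinguish two cases.

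Suppose some $R$ with $m_n(R)\le M$ has $\mu_n(R)\ge1/2$. Then $D(R^*)$ has variance $\sigma^2\ge1/4$ and fourth moment at most $3\sigma^4+\sigma^2\le7\sigma^4$. By the Paley–Zygmund inequality, $P(|D(R^*)|\ge1/4)\ge(3/4)^2/7>1/13$.

If there is no such $R$, then any observation in $E_n(M)$ produces an $R$ with $m_n(R)\le M$ and $D(R^*)\ge1/2$. So in either case, for large $n$,
$$P\Big(\sup_{v\le\delta}|U_n\{R\}|/w_n(R)\ge\frac1{4M}\Big)\ge\min\Big\{\frac1{13},\ 1-e^{-nF(E_n(M))}\Big\}.$$
Thus (3.3) implies (1.8).

By (1.8), $\mu_n\le1/2$ on $\{m_n\le1\}$ for large $n$. Since counts are integers, $|D(R^*)|\ge\mu_n(R)$ on this class, whatever the sample. So (3.3) also implies (1.9).

Finally fix $\lambda>0$. Put $\theta=\min(1,\lambda/3)$ and $M=K/\theta$, where $K$ corresponds to $\varepsilon=1/2$. For $n\ge2M$ let $w_{n,\delta}$ be the weight $\theta\min(w_n,n^{1/2}/2)$ restricted to $\{v\le\delta,\ m_n>M\}$. On this class $K\le n^{1/2}w_{n,\delta}\le n/2$. By (2.2) and (2.4), the sum in (1.10) is at most $T_n(w_{n,\delta})$. Moreover
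$$\theta\sup_R\frac{|U_n\{R\}|}{w_{n,\delta}(R)}\le\sup_{v\le\delta}\frac{|U_n\{R\}|}{w_n(R)}+2n^{-1/2}\sup_R|U_n\{R\}|,$$
and the last term tends to $0$ in probability. Hence (3.3) and (1.12) force $\lim_{\delta\downarrow0}\limsup_nT_n(w_{n,\delta})=0$. This proves (1.10). ∎

When the weight does not depend on $n$ the conditions simplify. Condition (3.4) below is the envelope condition of ALEXANDER [1], and (3.5) makes the requirement on the Gaussian limit explicit. The proof does not use [1].

**Corollary 3.1.** *Assume* (1.1). *Let $w_n=w$ for all $n$, with $1/w$ bounded on each class $\{v\ge\delta\}$. For a Skorokhod construction,* (1.5) *holds if and only if*
$$\varphi(y):=y^{-2}F\Big(\bigcup\{R^*:w(R)\le y\}\Big)\to0\quad\text{as }y\downarrow0,\tag{3.4}$$
$$S[e^{-\lambda w^2/v}]<\infty\quad\text{for all }\lambda>0.\tag{3.5}$$

**Proof.** Condition (1.8) is equivalent to (3.4). By Lemma 2.1(d) only finitely many cells meet $\{v>\delta\}$, so (3.1) is equivalent to (3.5). This proves necessity.

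Conversely assume (3.4) and (3.5). By (3.1), $w^2/v\to\infty$ uniformly as $v\to0$. Since $\mu_n/m_n=m_nv/w^2$, and $v\to0$ uniformly on $\{m_n\le1\}$, we obtain (1.9). Where $m_n\le\mu_n$ we have $H(m_n,\mu_n)\ge(\log2)w^2/v$, so (3.1) controls the contribution of these rectangles to (1.10).

For the others we need a counting bound. Let $R_1,\dots,R_N$ belong to distinct cells, with $s\le v(R_i)\le4s$ and $R_i^*\subset E$. The Cauchy–Schwarz inequality and Lemma 2.1(c) give
$$(Ns)^2\le F(E)\sum_{i,j}F(R_i^*\cap R_j^*)\le4sF(E)\,N(\eta N+A\eta^{-A}).$$
The choice $\eta=s/(8F(E))$ yields
$$N\le A\big(8F(E)/s\big)^{A+1}.\tag{3.6}$$

Let $M\ge1$. Sort the rectangles with $m_n>\max(M,\mu_n)$ into the classes
$$2^l<m_n\le2^{l+1},\qquad2^k<m_n/\mu_n\le2^{k+1},\qquad k,l\ge0.$$
On such a class $H(m_n,\mu_n)\ge\frac12(2^l+Mk)\log2$. Also (3.6) applies with $s=2^{l-k-1}/n$ and $E=E_n(2^{l+1})$. The contribution of all these rectangles to (1.10) is therefore at most
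$$A\sum_{k,l\ge0}\big(2^{k+l+6}\varphi(2^{l+1}n^{-1/2})\big)^{A+1}\,2^{-\lambda(2^l+Mk)/2}.$$
The function $\varphi$ is bounded. If $\lambda M>2(A+1)$, the sum tends to $0$ by dominated convergence. ∎

## 4. Weight functions for quadrants and rectangles

In this section $F$ is uniform and a Skorokhod construction is used.

Consider first quadrants $(0,t]$, so that $w=\infty$ on all other rectangles, and write $|t|=t_1\cdots t_d$. For $w=q(|t|)\tilde q(1-|t|)$ with $q,\tilde q$ as in [9], Corollary 3.1 reduces to Corollary 2.1 of [9], as follows. The quadrants of volume at most $\sigma$ cover a set of measure of order $\sigma(\log1/\sigma)^{d-1}$. So (3.4) at the lower boundary says that $q^2(\sigma)/(\sigma(\log1/\sigma)^{d-1})\to\infty$. For $d\ge2$ this implies the corresponding part of (3.5), because only $O(k^{d-1})$ cells contain a quadrant with $2^{-k-1}<|t|\le2^{-k}$. At the upper corner, and at the origin when $d=1$, there is one cell for each dyadic scale. There (3.5) is the Chibisov–O'Reilly test, and it implies (3.4).

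For a weight of a different kind, take $d\ge2$, $0<a<1/2$ and
$$w((0,t])=\prod_jt_j^{1/2}\big(\log(e/t_j)\big)^a.$$
The series (3.5) converges. Each factor of $w$ increases in $t_j$. If $t_j$ is uniform, minus twice the logarithm of that factor has a density of order $e^{-z}(1+z)^{-2a}$ on $(0,\infty)$. By convolution, $\varphi(y)$ is of order $(\log1/y)^{d(1-2a)-1}$. Thus (1.5) holds if and only if $a>(d-1)/(2d)$. Along the edge $t=(\sigma,1,\dots,1)$ these weights are of smaller order than every admissible $q(|t|)$.

We turn to rectangles with a cut-off. Conditions (1.8)–(1.10) can be checked separately on $\{|R|\le1/2\}$ and on its complement, and we consider the first of these classes. When the weight ignores position, the series disappears.

**Corollary 4.1.** *Let $F$ be uniform and assume* (1.4). *Suppose that $w_n(R)$ depends only on the side lengths of $R$ and is infinite for $|R|>1/2$. Then* (1.5) *holds if and only if*
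$$\inf_Rn^{1/2}w_n(R)\to\infty\qquad\text{and}\qquad\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{|R|\le\delta}\frac{H(n^{1/2}w_n(R),n|R|)}{\log(1/|R|)}=\infty.\tag{4.1}$$

**Proof.** The translates of a rectangle within $I$ cover $I$, so $E_n(M)$ is either empty or equal to $I$. Hence (1.8) is the first condition in (4.1), and it makes (1.9) trivial. Assume from now on that it holds.

The translates of a side of length $\ell$ take at least $1/(4\ell)$ types. So the translates of $R$ meet at least $4^{-d}/|R|$ cells. If (1.10) holds, the sum in it is at most $4^{-d}$ for small $\delta$ and large $n$. Then $\lambda H(m_n,\mu_n)\ge\log(1/|R|)$ for $|R|\le\delta$. As $\lambda$ is arbitrary, the second condition in (4.1) follows.

Conversely, that condition bounds the sum in (1.10) by $S[\,|R|^2;\ |R|\le\delta]$ for small $\delta$ and large $n$. There are at most $2^{k_1+\dots+k_d}$ cells with given $k_1,\dots,k_d$, and on them $|R|\le2^{-(k_1+\dots+k_d)}$. So the bound tends to $0$ with $\delta$, by dominated convergence. ∎

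We close with three applications. Each takes place on $\{|R|\le1/2\}$, and $w_n$ is the restriction of $w$ to a class $\mathscr C_n$.

First let $w=q(|R|)$ with $q$ as in [9], and $\mathscr C_n=\{|R|\ge\gamma\log n/n\}$. We have $(\log2)\min(m,\chi)\le H\le\chi$ and $m=(\mu\chi)^{1/2}$. Also $\mu_n\ge\gamma\log(1/|R|)$ on $\mathscr C_n$ for large $n$. So (4.1) reduces to $q^2(\sigma)/(\sigma\log1/\sigma)\to\infty$, the condition of Corollary 3.1 in [9].

Next let $w(R)=\prod_j\ell_j^{b_j}$, where the $\ell_j$ are the side lengths and $0<b_j<1/2$. Let $\mathscr C_n$ be any classes defined in terms of side lengths that eventually contain $\{\delta\le|R|\le1/2\}$ for each $\delta>0$. Here $w^2/|R|\ge|R|^{-c}$ with $c=1-2\max_jb_j>0$. By (2.3), the first condition in (4.1) implies the second. Thus (1.5) holds if and only if $n^{1/2}\inf_{\mathscr C_n}w\to\infty$.

Finally let $w(R)=|R|^{1/2}(\log1/|R|)^b$ with $b>1/2$, and $\mathscr C_n=\{|R|\ge a_n\}$ with $0<a_n\to0$; cut-offs of this kind are the subject of [2]. Put $L=\log(1/|R|)$. The ratio in (4.1) is $m\log(1+L^{2b}/m)/L$ with $m=m_n(R)$. It increases in $m$, and at $m=cL/\log L$ it tends to $c(2b-1)$ as $L\to\infty$. Hence (1.5) holds if and only if
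$$na_n(\log1/a_n)^{2b-2}(\log\log1/a_n)^2\to\infty.$$
By contrast, (1.8), (1.9) and the Gaussian condition (3.5) already hold when $na_n(\log1/a_n)^{2b}\to\infty$. So for weights that vary with $n$, condition (1.10) cannot be replaced by a condition on the Gaussian limit alone.
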